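# High-Probability Parameter-free Algorithms for the Stochastically Extended Adversarial Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-free algorithms for the Stochastically Extended Adversarial (SEA) model have so far been analyzed in expectation. Wang, Barik, Zhao and Tan asked whether their guarantees can hold with high probability without superfluous logarithmic factors. We give such an algorithm and identify the logarithms that are necessary. Let $V_T=\sigma^2_{1:T}+\Sigma^2_{1:T}$ be the cumulative stochastic variance plus the cumulative adversarial variation. For $G$-Lipschitz losses with $L$-smooth convex means, with probability $1-\delta$, the regret at every horizon and against every comparator $u$ is at most
$$\epsilon+O\Big(\|u\|\sqrt{V_T\,K\ln(K/\delta)}+(G\|u\|+L\|u\|^2)\,K\ln(K/\delta)\Big).$$
Here $\epsilon$ is chosen by the user and $K$ is a single logarithm of the problem parameters. The algorithm makes one gradient query per round, works on any closed convex domain, and needs no knowledge of $\|u\|$, $L$, $V_T$ or $T$. Not knowing $G$ costs an additive $\tilde O(\|u\|^2+G^2)$. A lower bound matches the leading term up to a constant. In particular, the confidence logarithm must multiply the comparator logarithm, and the factor $\sqrt{\ln K}$ is needed even at constant confidence.

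## 1 Introduction

In online convex optimization (OCO), a learner picks points $x_1,x_2,\dots$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and pays $f_t(x_t)$ in round $t$. Its regret against $u\in\mathcal X$ is $\mathfrak R_T(u)=\sum_{t\le T}(f_t(x_t)-f_t(u))$. The SEA model of Sachs et al. [3] lets an adversary choose the distribution from which each $f_t$ is drawn, so it contains both i.i.d. and adversarial losses. The difficulty of an instance is measured by the gradient noise $\sigma^2_{1:T}$ and by the drift $\Sigma^2_{1:T}$ of the mean losses $F_t$.

The first algorithms for this model [3, 4] are tuned with the diameter $D$ of $\mathcal X$ and the Lipschitz constant $G$. Wang et al. [1] designed *parameter-free* ones: a comparator-adaptive algorithm, which needs no $D$, and a second algorithm that needs neither $D$ nor $G$. Zhao et al. [2] then reduced the leading term in the second setting from $\|u\|^2\sqrt{V_T}$ to $\|u\|\sqrt{V_T}$.

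On an unbounded domain, a bound on the expected regret says little about the mean loss $\sum_tF_t(x_t)$ of a single run. Parameter-free iterates can grow exponentially, and very large gains and losses can cancel in the expectation. High-probability guarantees are posed as an open problem in [1, Section 5]. This paper resolves that problem.

**Table 1.** Regret bounds, with $G$, $L$ and logarithms suppressed. In expectation bounds, $V_T$ stands for its mean. The quantity $\sigma_{1:T}+\mathfrak G_{1:T}$ of [1] sums noise magnitudes and mean-gradient norms.

| Algorithm | Free of $D$ | Free of $G$ | Guarantee | Bound |
|---|---|---|---|---|
| [3, 4] | no | no | expectation | $D\sqrt{V_T}+D^2$ |
| CA-OONS [1] | yes | no | expectation | $\Vert u\Vert\sqrt{V_T}+\Vert u\Vert^2$ |
| CLA-OONS [1] | yes | yes | expectation | $\Vert u\Vert^2\sqrt{V_T}+\Vert u\Vert^4+\sqrt{\sigma_{1:T}+\mathfrak G_{1:T}}$ |
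| Zhao et al. [2] | yes | yes | expectation | $\Vert u\Vert\sqrt{V_T}+\Vert u\Vert^2$ |
| Zhang and Cutkosky [5] | yes | no | high probability | $\Vert u\Vert\sqrt T$ |
| **Theorem 4.2, Corollary 4.4** | yes | no | high probability | $\min\{\Vert u\Vert\sqrt{V_T}+\Vert u\Vert^2,\ \Vert u\Vert\sqrt T\}$ |
| **Theorem 4.3** | yes | yes | high probability | $\Vert u\Vert\sqrt{V_T}+\Vert u\Vert^2$ |

**Main Contributions.**

1. For known $G$, we prove the bound in the abstract on one event of probability $1-\delta$ that covers all horizons and comparators (Theorem 4.2). The bound depends on $T$ only through $V_T$, even inside logarithms.

2. For unknown $G$, the same algorithm attains $\tilde O(\|u\|\sqrt{V_T}+(1+L)\|u\|^2+G^2)$ with high probability (Theorem 4.3). It also recovers the bounds of [1] and the static bounds of [2] up to logarithms (Corollary 4.4).

3. We show that the rate $\|u\|\sqrt{V_TK\ln(K/\delta)}$ is optimal, separately for noise and for drift (Theorem 4.6 and Corollary 4.7). The rate with $K+\ln(1/\delta)$ under the root, which one would get by adding a concentration term to the expected bound, is unattainable.

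### 1.1 Related Work

SEA bounds grew out of gradient-variation regret and optimistic gradient methods [6, 7]. Smoothness is usually exploited through a negative movement term [6, 8] or a negative Bregman term [9, 2]. We use both devices.

Comparator-adaptive regret of order $\|u\|G\sqrt{T\ln(\|u\|T)}$ is attained by coin betting [11], and optimistic versions appear in [12]. Cutkosky and Mhammedi [13] showed that an unknown $G$ costs only an additive $\|u\|^2+G^2$. Zhao et al. [2] combine these features. They obtain a $G^2$ penalty using a line search, or a $G^4$ penalty in closed form, and they also treat dynamic regret.

The closest high-probability result is that of Zhang and Cutkosky [5]. They cancel the martingale term with a regularizer built from known moment bounds. For bounded gradients their regret is $\tilde O(\|u\|\sqrt{T\ln(1/\delta)})$, and they also cover heavy tails. Liautaud et al. [14] obtain a comparator-adaptive $\sqrt T$ bound with constrained iterates. Neither bound scales with $V_T$. For a fixed objective, where only the final output is judged, adapting to $\|u\|$ with high probability costs only a doubly logarithmic factor [15, 16]. Our lower bound shows that the online problem behaves differently.

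Our algorithm borrows three ideas. Restarting gradient descent with a larger step after a gain is the Reward-Doubling scheme of Streeter and McMahan [10]. The distance travelled by the iterates serves as a tuning certificate in [15]. Our cap on the step size plays the role of the quadratic regularizer in [13, 2].

## 2 Problem Setup and Preliminaries

### 2.1 The SEA Model

The domain $\mathcal X\subseteq\mathbb R^d$ is closed and convex, contains $0$, and may be unbounded. In round $t$ the learner picks $x_t\in\mathcal X$. Nature sees the past and $x_t$, may use private randomness, and picks a distribution $\mathcal D_t$. Then $f_t\sim\mathcal D_t$ is drawn and the learner receives $g_t=\nabla f_t(x_t)$.

Let $\mathbb E_{t-1}$ denote expectation given everything that precedes the draw of $f_t$. Put $F_t(x)=\mathbb E_{t-1}f_t(x)$, with $\nabla F_t(x)=\mathbb E_{t-1}\nabla f_t(x)$, and put $\xi_t=g_t-\nabla F_t(x_t)$. Define
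$$\sigma^2_{1:T}=\sum_{t=1}^T\sup_{x\in\mathcal X}\mathbb E_{t-1}\|\nabla f_t(x)-\nabla F_t(x)\|^2,\qquad \Sigma^2_{1:T}=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2,$$
and $V_T=\sigma^2_{1:T}+\Sigma^2_{1:T}$. These are random variables. The quantities in [1] are their expectations, with one extra term for $t=1$ in $\Sigma^2_{1:T}$. As in [1], the supremum in $\sigma^2_{1:T}$ lies outside the expectation.

Besides $\mathfrak R_T(u)$, we study the *pseudo-regret*
$$\bar{\mathfrak R}_T(u)=\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big).$$
The two have the same expectation for fixed $u$. Pseudo-regret is the quantity bounded in [5], and for i.i.d. losses it controls the excess risk of the averaged iterate.

**Assumption 2.1 (Bounded gradients).** Almost surely, $\|\nabla f_t(x)\|\le G$ for all $t$ and $x\in\mathcal X$.

**Assumption 2.2 (Smoothness).** Each $\nabla F_t$ is $L$-Lipschitz on $\mathcal X$.

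**Assumption 2.3 (Convexity).** Each $F_t$ is convex on $\mathcal X$.

**Notations.** Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $(a)_+=\max\{a,0\}$. The letter $C$ denotes a universal constant that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

### 2.2 Existing Results

**Bounds in expectation.** Under Assumptions 2.1–2.3 with $G$ known, [1, Theorem 4.1] bounds $\mathbb E\,\mathfrak R_T(u)$ by $\tilde O(\|u\|\sqrt{\mathbb EV_T}+\|u\|^2)$. For unknown $G$, [1, Theorem 4.5] gives the third row of Table 1. For losses that are convex and $L$-smooth on $\mathbb R^d$, [2] proves
$$\mathfrak R_T(u)\le\tilde O\Big(\|u\|\sqrt{\textstyle\sum_t\|\nabla f_t(u)-\nabla f_{t-1}(u)\|^2}+(1+L)\|u\|^2+G^2\Big)\tag{1}$$
without knowing $G$, and transfers such bounds to the SEA model.

**Key Challenge.** To pass from observed gradients to pseudo-regret, one must control $\sum_t\langle\xi_t,x_t-u\rangle$. This martingale scales with the iterates, which can be much larger than $u$. Its variance is unknown and changes over time. The learner must therefore establish that its past gains are real before it risks them, using only observable quantities.

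## 3 Stopped Optimistic Gradient Descent for the SEA Model

The base algorithm is optimistic gradient descent [6, 7] with a fixed step size and two stopping rules. We call one run of it a *phase*.

> **Algorithm 1: Stopped Optimistic Gradient Descent**
>
> **Input:** step size $\eta$, stake $W$, variation budget $v$. Set $z_1=h_1=0$ and $r=\sqrt{\eta W}$.
>
> For $t=1,2,\dots$ (counted from the start of the phase):
> 1. Play $x_t=\Pi(z_t-\eta h_t)$ and receive $g_t$.
> 2. Set $z_{t+1}=\Pi(z_t-\eta g_t)$, $h_{t+1}=g_t$, and $Q_t=\sum_{s\le t}\|g_s-h_s\|^2$.
> 3. If $Q_t>v$, stop with **failure**. Otherwise, if $\|z_{t+1}\|>r$, stop with **success**.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\lambda\ge4$. Put $H=\sqrt{v\lambda+G^2\lambda^2}$ and $\bar r=r+\eta G$. For a round $\tau$ of the phase, put $S=\sum_{t=2}^\tau\|x_t-x_{t-1}\|^2$ and*
$$\Delta(u)=\sum_{t=1}^\tau\langle g_t,x_t-u\rangle+8H(\bar r+\|u\|).$$

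*(a) On every sample path, for every such $\tau$ and every $u\in\mathcal X$,*
$$\Delta(u)\le\|u\|\Big(\sqrt{W/\eta}+9H\Big)+515\eta H^2+\frac W{32}-\frac W2\mathbf 1\{\text{success at }\tau\}-\frac S{4\eta}.$$

*(b) With probability at least $1-3e^{-\lambda}$, we have $\sum_{t\le\tau}\langle\nabla F_t(x_t),x_t-u\rangle\le\Delta(u)$ for all such $\tau$ and $u$.*

**Remark 3.2.** Take $u=0$ and $\eta H^2$ much smaller than $W$. Then, measured on the unobserved mean losses, a phase loses at most a small fraction of its stake, and a success gains almost half of it. No variance bound is needed, because the observed $Q_t$ controls the variance accumulated in the phase.

## 4 High-Probability Parameter-free Algorithms for the SEA Model

We run phases on a ladder of levels. A success moves the learner up one level, and a failure moves it down one level. The variable $B$ accumulates the budgets of failed phases.

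> **Algorithm 2: Ladder**
>
> **Input:** $\epsilon>0$, $\delta\in(0,1/2]$, scale $G_0>0$, cap $\gamma\in(0,\infty]$. Set $k=1$ and $B=G_0^2$.
>
> Repeat:
> 1. Set $j=1+\lfloor\log_2(B/G_0^2)\rfloor$ and
> $$\lambda=\ln\frac{(k+j)^5}\delta,\qquad W=\epsilon2^{k-j},\qquad v=\frac Bk+G_0^2\lambda,\qquad\eta=\min\Big\{\frac\gamma\lambda,\ \frac W{200^2\,v\lambda}\Big\}.$$
> 2. Run Algorithm 1 with $(\eta,W,v)$.
> 3. On success, set $k\leftarrow k+1$. On failure, set $B\leftarrow B+v$ and $k\leftarrow\max\{k-1,1\}$.

A round costs one gradient query, two projections and $O(d)$ further operations. Level $k$ receives only a $1/k$ share of $B$. This is why the leading term will contain $\sqrt K$ and not $K$.

We assume $G\ge G_0$, which can be arranged by enlarging $G$. The choice $\gamma=\infty$ is allowed only when $G_0=G$. For $u\in\mathcal X$ and $V,L\ge0$, define
$$P=\frac{\|u\|^2}\gamma+\gamma(G^2-G_0^2),\qquad A=\|u\|\sqrt V+G\|u\|+L\|u\|^2+P,$$
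with $P=0$ when $\gamma=\infty$. Also define
$$K=\ln\Big(e+\ln\frac1\delta+\frac A\epsilon+\frac{G^2+V+LA}{G_0^2}\Big),\qquad\Lambda=\ln\frac K\delta,\tag{2}$$
$$\Phi(u,V,L)=\|u\|\sqrt{VK\Lambda}+(G\|u\|+L\|u\|^2)K\Lambda+PK^2\Lambda.$$

All our upper bounds follow from the next statement, which uses neither smoothness nor convexity.

**Proposition 4.1.** *Run Algorithm 2 under Assumption 2.1. On every sample path, for all $T\ge1$, $u\in\mathcal X$ and $V,L,N\ge0$ such that*
$$E_T(L):=\sum_{t=2}^T\big(\|g_t-g_{t-1}\|-L\|x_t-x_{t-1}\|\big)_+^2\le V+LN,\tag{3}$$
*we have*
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle-N\le\epsilon+C\,\Phi(u,V,L).\tag{4}$$
*On a single event of probability at least $1-3\delta/4$, all these inequalities also hold with $\nabla F_t(x_t)$ in place of $g_t$ on the left of (4).*

### 4.1 Comparator-adaptive Guarantee

**Theorem 4.2.** *Let Assumptions 2.1–2.3 hold, and run Algorithm 2 with $G_0=G$ and $\gamma=\infty$. With probability at least $1-\delta$, for all $T\ge1$ and $u\in\mathcal X$,*
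$$\bar{\mathfrak R}_T(u)\le\epsilon+C\|u\|\sqrt{(\sigma^2_{1:T}+\Sigma^2_{1:T})\,K\ln\frac K\delta}+C\big(G\|u\|+L\|u\|^2\big)K\ln\frac K\delta,$$
*where $K$ is given by (2) with $V=V_T$. If the $f_t$ are convex, the same bound holds for $\mathfrak R_T(u)$ on the same event.*

Because the event is common to all $T$ and $u$, both may be chosen after seeing the data.

### 4.2 Comparator- and Lipschitz-adaptive Guarantee

**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold with $G$ unknown, and run Algorithm 2 with any $G_0,\gamma\in(0,\infty)$. With probability at least $1-\delta$, for all $T\ge1$ and $u\in\mathcal X$,*
$$\bar{\mathfrak R}_T(u)\le\epsilon+C\,\Phi(u,V_T,L).$$
*If the $f_t$ are convex, the same bound holds for $\mathfrak R_T(u)$ on the same event. For $\epsilon=G_0=\gamma=1$, the bound is*
$$\tilde O\Big(\|u\|\big(\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}}\big)+(1+L)\|u\|^2+G^2\Big).$$

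**Corollary 4.4.** *With the tuning of either theorem, Algorithm 2 also has the following guarantees. Parts (a) and (b) hold with probability at least $1-\delta$, for all $T$ and $u$.*

*(a) Without Assumption 2.2, $\bar{\mathfrak R}_T(u)\le\epsilon+C\Phi(u,G^2T,0)$.*

*(b) If $\mathcal X=\mathbb R^d$, then $\Sigma^2_{1:T}$ can be replaced by $\sum_{t=2}^T\|\nabla F_t(u)-\nabla F_{t-1}(u)\|^2$ in the pseudo-regret bound.*

*(c) If $\mathcal X=\mathbb R^d$ and every $f_t$ is convex and $L$-smooth, then on every sample path*
$$\mathfrak R_T(u)\le\epsilon+C\,\Phi\Big(u,\textstyle\sum_{t=2}^T\|\nabla f_t(u)-\nabla f_{t-1}(u)\|^2,\,L\Big).$$

*(d) For fixed $T$ and $u$, $\ \mathbb E\,\mathfrak R_T(u)\le\epsilon+\tilde O\big(\|u\|\sqrt{\mathbb EV_T}+G\|u\|+L\|u\|^2+P\big)$.*

**Remark 4.5 (Comparison with earlier bounds).** For known $G$, part (a) gives $\epsilon+\tilde O(G\|u\|\sqrt T)$ with no $\|u\|^2$ term. One run thus attains both bounds requested in [1, Remark 4.3]. In expectation, this already follows from [2]. Part (c) recovers (1). Our leading term carries the additional factor $\sqrt\Lambda$, and we show next that this factor is necessary.

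### 4.3 Lower Bounds

Fix $T$ and $G$, and let $\mathcal X=\mathbb R$. Call a learner *$(\epsilon,\delta)$-safe* if $\Pr(\bar{\mathfrak R}_T(0)>\epsilon)\le\delta$ against every nature that uses linear losses with slopes in $[-G,G]$. The learner may be randomized, may know $T$ and $G$, and observes all of $f_t$. The algorithm of Theorem 4.2 is safe.

**Theorem 4.6.** *Let $\delta\le1/16$ and $s\in(0,G]$. Let $m\ge400$ be an integer with $T\ge m\ln(m/\delta)$. For every $(\epsilon,\delta)$-safe learner there are*

*(a) an i.i.d. linear instance with $\sigma^2_{1:T}\le s^2T$ and $\Sigma^2_{1:T}=0$, and*

*(b) a fixed linear sequence with $\sigma^2_{1:T}=0$ and $\Sigma^2_{1:T}\le4s^2T$,*

*on each of which, with probability at least $1/4$,*
$$\bar{\mathfrak R}_T(u)\ge\tfrac1{28}\,us\sqrt{Tm\ln(m/\delta)}-64^m\epsilon\qquad\text{for all }u\ge0.$$

*(c) There is also a fixed linear sequence with $V_T\le G^2$ on which, with probability at least $1/2$, $\ \bar{\mathfrak R}_T(u)\ge\frac15Gu\,m\ln(1/\delta)-12^m\epsilon$ for all $u\ge0$.*

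**Corollary 4.7 (Optimal rate).** *Let $\delta\le1/16$, $u\ge\epsilon/G$ and $m=\lfloor\log_{64}(u\sqrt V/\epsilon)\rfloor$. Suppose $m\ge400$ and $G^2m\ln(m/\delta)\le V\le G^2T$. The smallest bound on $\bar{\mathfrak R}_T(u)$ that an $(\epsilon,\delta)$-safe learner can guarantee with probability $1-\delta$, over linear instances with $V_T\le V$, is*
$$\Theta\left(u\sqrt{V\cdot\ln\frac{u\sqrt V}\epsilon\cdot\ln\frac{\ln(u\sqrt V/\epsilon)}\delta}\,\right).$$

Similarly, part (c) matches the term $G\|u\|K\Lambda$ when $V_T\le G^2$, $\delta\le1/K$, and $Gu/\epsilon$ exceeds both $\ln(1/\delta)$ and a universal constant.

**Remark 4.8 (Why the logarithms multiply).** To reach $u$, the learner must double its position about $m$ times. Nature can secretly reverse the mean during any one doubling while leaving the law of the observations unchanged. Data from earlier doublings do not help to detect this. Each doubling therefore needs its own test, with error probability about $\delta/m$.

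**Remark 4.9 (Worst-case optimal algorithms are not safe).** Suppose a deterministic learner has regret $O(1+|u|\sqrt{T\ln(e+|u|T)})$ on all 1-Lipschitz linear sequences, as coin betting does [11]. Fix any $a>0$. If the learner were $(T^a,1/16)$-safe, Theorem 4.6(b) with $u=T^a$ and $m=\lfloor\log_{64}\sqrt T\rfloor$ would force regret $\Omega(u\sqrt{T\ln T\ln\ln T})$. This is a contradiction for large $T$. So on some SEA instance, its pseudo-regret against the origin exceeds $T^a$ with probability more than $1/16$.

## 5 Conclusions and Future Work

Parameter-free SEA guarantees can be made to hold with high probability, even when $D$, $G$ and $L$ are all unknown. The price in the leading term is a factor $\sqrt{\ln(K/\delta)}$, and this price is optimal.

Our lower bounds use linear losses and concern learners that control pseudo-regret. They do not settle the logarithms on $L\|u\|^2$ or on the penalty $P$, nor the best rate when only $\mathfrak R_T$ is of interest. Extending the guarantees to dynamic regret is another natural direction.

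## References

[1] S. Wang, A. Barik, P. Zhao, V. Y. F. Tan. Parameter-free algorithms for the stochastically extended adversarial model. NeurIPS, 2025. arXiv:2510.04685.

[2] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

[3] S. Sachs, H. Hadiji, T. van Erven, C. Guzmán. Between stochastic and adversarial online convex optimization: improved regret bounds via smoothness. NeurIPS, 2022.

[4] S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. JMLR, 2024.

[5] J. Zhang, A. Cutkosky. Parameter-free regret in high probability with heavy tails. NeurIPS, 2022.

[6] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. COLT, 2012.

[7] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.

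[8] V. Syrgkanis, A. Agarwal, H. Luo, R. E. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.

[9] Y.-H. Yan, P. Zhao, Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. NeurIPS, 2024.

[10] M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.

[11] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[12] A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.

[13] A. Cutkosky, Z. Mhammedi. Fully unconstrained online learning. NeurIPS, 2024.

[14] P. Liautaud, P. Gaillard, O. Wintenberger. High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747, 2026.

[15] Y. Carmon, O. Hinder. Making SGD parameter-free. COLT, 2022.

[16] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

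[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability 22(4), 1994.

## A Omitted Details of Section 3

### A.1 Auxiliary Lemmas

**Lemma A.1 (Pinelis [17, Theorem 3.4], Bernstein form).** *Let $d_t$ be martingale differences in a Euclidean space with $\|d_t\|\le a$. For $b,x>0$,*
$$\Pr\Big(\exists\tau:\ \Big\|\sum_{t\le\tau}d_t\Big\|\ge x\ \text{ and }\ \sum_{t\le\tau}\mathbb E_{t-1}\|d_t\|^2\le b^2\Big)\le2\exp\Big(-\frac{x^2}{2b^2+2ax/3}\Big).$$

The cited theorem assumes the variance bound almost surely. The version above follows by setting the increments to zero once their predictable variance sum would exceed $b^2$.

The next lemma is the standard multiplicative Chernoff bound for adapted sequences.

**Lemma A.2.** *Let $Y_t\in[0,a]$ be adapted and let $\lambda>0$. Each of the following holds for all $\tau$ simultaneously with probability at least $1-e^{-\lambda}$:*
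$$\sum_{t\le\tau}\mathbb E_{t-1}Y_t\le2\sum_{t\le\tau}Y_t+2a\lambda,\qquad\qquad\sum_{t\le\tau}Y_t\le2\sum_{t\le\tau}\mathbb E_{t-1}Y_t+a\lambda.$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\big(\sum_{t\le\tau}(\frac12\mathbb E_{t-1}Y_t-Y_t)/a\big)$ and $\exp\big(\sum_{t\le\tau}(Y_t-2\mathbb E_{t-1}Y_t)/a\big)$ are supermartingales. Apply Ville's inequality to each. ∎

### A.2 Proof of Theorem 3.1

If round $t$ belongs to the phase, then $Q_{t-1}\le v$ and $\|z_t\|\le r$. Since $0\in\mathcal X$ and $\lambda\ge4$,
$$\|x_t\|,\ \|z_{t+1}\|\le\bar r,\qquad Q_t\le v+4G^2\le H^2/\lambda,\qquad G\le H/\lambda.\tag{5}$$

**Part (a).** The optimality conditions for the two projections give
$$2\eta\langle g_t,z_{t+1}-u\rangle\le\|u-z_t\|^2-\|u-z_{t+1}\|^2-\|z_{t+1}-z_t\|^2,$$
$$2\eta\langle h_t,x_t-z_{t+1}\rangle\le\|z_{t+1}-z_t\|^2-\|z_{t+1}-x_t\|^2-\|x_t-z_t\|^2.$$
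Since $\Pi$ is nonexpansive, $2\eta\langle g_t-h_t,x_t-z_{t+1}\rangle\le2\eta^2\|g_t-h_t\|^2$. Add the three inequalities, sum over $t$, and use $\|x_t-z_t\|^2+\|z_t-x_{t-1}\|^2\ge\frac12\|x_t-x_{t-1}\|^2$. This yields
$$\sum_{t\le\tau}\langle g_t,x_t-u\rangle\le\frac{\langle u,z_{\tau+1}\rangle}\eta-\frac{\|z_{\tau+1}\|^2}{2\eta}+\eta Q_\tau-\frac S{4\eta}.$$
By (5), the first term is at most $\|u\|(\sqrt{W/\eta}+H)$ and the third is at most $\eta H^2$. The second term is nonpositive, and it is at most $-W/2$ at a success. Finally,
$$8H\bar r\le8Hr+2\eta H^2\le\frac{r^2}{32\eta}+514\eta H^2=\frac W{32}+514\eta H^2.$$
Adding these bounds and $8H\|u\|$ proves (a).

**Part (b).** Set all increments to zero after the phase ends. Let $Y_t=\|g_t-h_t\|^2\le4G^2$. Because $h_t$ is predictable, $\mathbb E_{t-1}\|\xi_t\|^2\le\mathbb E_{t-1}Y_t$. By Lemma A.2 and (5), with probability at least $1-e^{-\lambda}$,
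$$\sum_{t\le\tau}\mathbb E_{t-1}\|\xi_t\|^2\le2Q_\tau+8G^2\lambda\le10H^2/\lambda\qquad\text{for all }\tau.$$

Let $d_t=(\xi_t,\langle\xi_t,x_t\rangle/\bar r)\in\mathbb R^{d+1}$. Then $\|d_t\|^2\le2\|\xi_t\|^2$ and $\|d_t\|\le3G$. Apply Lemma A.1 with $a=3G$, $b^2=20H^2/\lambda$ and $x=8H$. The denominator in the exponent is at most $56H^2/\lambda$, so the probability there is at most $2e^{-\lambda}$.

Outside the two exceptional events, $\|\sum_{t\le\tau}d_t\|\le8H$ for all $\tau$. Hence $|\sum_{t\le\tau}\langle\xi_t,x_t-u\rangle|\le8H(\bar r+\|u\|)$ for all $\tau$ and $u$, which proves (b). ∎

## B Omitted Details of Sections 4.1 and 4.2

Fix $T$ and index by $i$ the phases that begin by round $T$. The last phase is truncated at $T$ and may be unfinished. A subscript $i$ marks the quantities of phase $i$, and $B_i$ is the value of $B$ at its start. Put
$$n=\max_i(k_i+j_i),\qquad\lambda_*=\ln\frac{n^5}\delta,\qquad B_*=G_0^2+\sum_{i\text{ failed}}v_i,\qquad Z_0=\sum_i\Big(W_i+\frac{S_i}{\eta_i}\Big).$$
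We repeatedly use two facts. First, $B$ and $j$ never decrease. Second, a failure at level $k$ multiplies $B$ by at least $1+1/k$, and $(1+1/k)^k\ge2$.

### B.1 Auxiliary Lemmas

**Lemma B.1.** *With probability at least $1-3\delta/4$, the conclusion of Theorem 3.1(b) holds in every phase of the entire run.*

*Proof.* For a given $j$, there are at most $k$ failures at level $k$ and at most $k+1$ failures at level $k+1$. One of these failures occurs between the starts of any two consecutive phases with parameters $(k,j)$. So at most $2k+2\le2(k+j)$ phases have these parameters.

Each phase starts at a stopping time, and its inputs are known at that time. Apply Theorem 3.1(b) conditionally and take a union bound. The total error probability is at most
$$\sum_{k,j\ge1}2(k+j)\frac{3\delta}{(k+j)^5}=6\delta\sum_{q\ge2}\frac{q-1}{q^4}=6\delta\,(\zeta(3)-\zeta(4))<\frac{3\delta}4.\qquad∎$$

**Lemma B.2.** $\sum_iW_i\le2\epsilon+3\sum_{i\text{ successful}}W_i$.

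*Proof.* Consider the phases that are failed or unfinished. Map each one at level $k\ge2$ to the most recent earlier success at level $k-1$. This map is injective, because returning to level $k$ after a failure there requires a new success at level $k-1$. Since $j$ does not decrease, the stake of such a phase is at most twice the stake of its image.

A failure at level 1 at least doubles $B$. So the failed or unfinished phases at level 1 have distinct values of $j$, and their stakes sum to at most $\epsilon\sum_{j\ge1}2^{1-j}=2\epsilon$. ∎

**Lemma B.3.** *There are at most $3n^2$ phases, and $\sum_i\sqrt{v_i}\le7\sqrt{nB_*}+nG_0\sqrt{\lambda_*}$.*

*Proof.* Split the phases into three groups.

*Failures.* We have $B_i+v_i\le(k_i+1)v_i\le nv_i$. Therefore
$$\sqrt{v_i}\le\frac{\sqrt n\,v_i}{\sqrt{B_i+v_i}}\le2\sqrt n\big(\sqrt{B_i+v_i}-\sqrt{B_i}\big).$$
The sum over failures telescopes to at most $2\sqrt{nB_*}$. There are at most $n$ failures for each value of $j$, hence at most $n^2$ in total.

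*Successes whose level is visited again.* A success at level $k$ is followed by a failure at level $k+1$ before level $k$ is next visited. This defines an injection into the failures. The budget of that failure is at least half the budget of the success, because $k+1\le2k$ and neither $B$ nor $\lambda$ is smaller. So this group has at most $n^2$ phases and contributes at most $2\sqrt2\sqrt{nB_*}$.

*The remaining phases.* There is at most one per level. They contribute at most
$$\sum_{k\le n}\big(\sqrt{B_*/k}+G_0\sqrt{\lambda_*}\big)\le2\sqrt{nB_*}+nG_0\sqrt{\lambda_*}.\qquad∎$$

**Lemma B.4.** *For every $L\ge0$, $\ B_*\le3nG^2+6E_T(L)+LZ_0$.*

*Proof.* Let $E^{(i)}$ be the part of $E_T(L)$ that comes from pairs of consecutive rounds inside phase $i$. If the phase fails, then $v_i<G^2+2E^{(i)}+2L^2S_i$. So at least one of the following holds:
$$v_i\le3G^2,\qquad v_i\le6E^{(i)},\qquad v_i\le6L^2S_i.$$
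The choice of $\eta_i$ gives $v_i\le W_i/(200^2\eta_i)$. In the third case we therefore have $v_i^2\le L^2W_iS_i/\eta_i$, and so $v_i\le L(W_i+S_i/\eta_i)$.

Just after the last failure $i$ of the first kind, $B\le nv_i\le3nG^2$. If there is no such failure, use the initial value $G_0^2\le3nG^2$ instead. The subsequent failures add at most $6E_T(L)+LZ_0$. ∎

### B.2 Proof of Proposition 4.1

The sum $\sum_i\Delta_i(u)$ always bounds $\sum_t\langle g_t,x_t-u\rangle$. On the event of Lemma B.1, it also bounds $\sum_t\langle\nabla F_t(x_t),x_t-u\rangle$. It therefore suffices to show that, on every path,
$$\sum_i\Delta_i(u)-N\le\epsilon+C\Phi(u,V,L).$$

**Step 1: one phase.** Put $\Gamma=\sqrt{G^2-G_0^2}$. Since $v\ge G_0^2\lambda$, we have $H^2\le2v\lambda+\Gamma^2\lambda^2$. The choice of $\eta$ and the AM–GM inequality give
$$515\eta H^2\le W/32+515\lambda\gamma\Gamma^2,$$
$$\|u\|\sqrt{W/\eta}\le200\|u\|\sqrt{v\lambda}+\|u\|\sqrt{W\lambda/\gamma}\le200\|u\|\sqrt{v\lambda}+W/16+4\lambda\|u\|^2/\gamma,$$
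$$9H\|u\|\le13\|u\|\sqrt{v\lambda}+9\lambda\Gamma\|u\|\le13\|u\|\sqrt{v\lambda}+5\lambda P.$$
When $\gamma=\infty$ we have $\Gamma=0$, and the terms containing $\gamma$, $\Gamma$ or $P$ are absent. Theorem 3.1(a) now gives
$$\Delta_i(u)\le213\|u\|\sqrt{v_i\lambda_i}+520\lambda_iP+\frac{W_i}8-\frac{W_i}2\mathbf 1\{i\text{ successful}\}-\frac{S_i}{4\eta_i}.$$

**Step 2: summing over phases.** By Lemma B.2, the terms containing $W_i$ sum to at most
$$\tfrac18\sum_iW_i-\tfrac16\Big(\sum_iW_i-2\epsilon\Big)=\tfrac\epsilon3-\tfrac1{24}\sum_iW_i.$$
Put $Z=Z_0+N$. Lemma B.3 then yields
$$\sum_i\Delta_i(u)-N\le\frac\epsilon3+C\|u\|\big(\sqrt{n\lambda_*B_*}+Gn\lambda_*\big)+CPn^2\lambda_*-\frac Z{24}.$$
By Lemma B.4 and (3),
$$B_*\le3nG^2+6V+6LZ.\tag{6}$$
Substitute (6). The resulting multiple of $\|u\|\sqrt{n\lambda_*LZ}$ is at most $Z/48+CL\|u\|^2n\lambda_*$ by AM–GM. Hence, for a universal constant $C_1$,
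$$\sum_i\Delta_i(u)-N\le\frac\epsilon3+C_1\Big[\|u\|\sqrt{Vn\lambda_*}+(G\|u\|+L\|u\|^2)n\lambda_*+Pn^2\lambda_*\Big]-\frac Z{48}.\tag{7}$$

**Step 3: bounding $n$.** The bracket in (7) is at most $An^2\lambda_*$. If $Z\ge48C_1An^2\lambda_*$, then the right side of (7) is at most $\epsilon/3$ and we are done.

Otherwise, (6) gives $B_*\le Cn^2\lambda_*(G^2+V+LA)$. Choose $i$ with $k_i+j_i=n$. Since $\epsilon2^{k_i-j_i}=W_i\le Z$ and $2^{j_i}\le2B_*/G_0^2$,
$$2^n=2^{k_i-j_i}\,4^{j_i}\le\frac Z\epsilon\Big(\frac{2B_*}{G_0^2}\Big)^2\le C\,(n^2\lambda_*)^3e^{3K}.$$
Moreover, $\lambda_*\le5n+\ln(1/\delta)\le6ne^K$. Thus $2^n\le Cn^9e^{6K}$. As $K\ge1$, this implies $n\le CK$. As $\Lambda\ge\ln2$, it also implies $\lambda_*\le C\Lambda$. Substituting both bounds in (7) completes the proof. ∎

### B.3 Proofs of Theorems 4.2 and 4.3

The function $\Phi$ is nondecreasing in $V$ and $L$. For each fixed $c\ge1$ there is a constant $C_c$ with
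$$\Phi\big(u,\ c(V+G^2\ln(4/\delta)),\ cL\big)\le C_c\,\Phi(u,V,L).\tag{8}$$
Indeed, this substitution multiplies the argument of the logarithm defining $K$ by $O_c(\ln(4/\delta))$. Since $K\ge\ln(e+\ln(1/\delta))$, both $K$ and $\Lambda$ grow by constant factors only. The new term $G\|u\|\sqrt{\ln(4/\delta)K\Lambda}$ is at most $CG\|u\|K\Lambda$.

Write
$$g_t-g_{t-1}=\xi_t-\xi_{t-1}+\big[\nabla F_t(x_t)-\nabla F_t(x_{t-1})\big]+\big[\nabla F_t(x_{t-1})-\nabla F_{t-1}(x_{t-1})\big].$$
The first bracket has norm at most $L\|x_t-x_{t-1}\|$. Hence
$$E_T(L)\le6\sum_{t\le T}\|\xi_t\|^2+3\Sigma^2_{1:T}.\tag{9}$$
By Lemma A.2, with probability at least $1-\delta/4$,
$$\sum_{t\le T}\|\xi_t\|^2\le2\sigma^2_{1:T}+4G^2\ln(4/\delta)\qquad\text{for all }T.\tag{10}$$

Intersect this event with the event of Proposition 4.1. Apply the proposition with $N=0$ and $V=12V_T+24G^2\ln(4/\delta)$, and then use (8). Both $\sum_t\langle\nabla F_t(x_t),x_t-u\rangle$ and $\sum_t\langle g_t,x_t-u\rangle$ are at most $\epsilon+C\Phi(u,V_T,L)$. The first sum bounds $\bar{\mathfrak R}_T(u)$ by Assumption 2.3. The second bounds $\mathfrak R_T(u)$ when the $f_t$ are convex. This proves Theorem 4.3, and the case $\gamma=\infty$, $P=0$ proves Theorem 4.2. ∎

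### B.4 Proof of Corollary 4.4

**(a)** Apply Proposition 4.1 with $L=N=0$ and $V=4G^2T$, and use (8).

**(b)** We use the Bregman argument of [9, 2]. Let $N_t=F_t(u)-F_t(x_t)-\langle\nabla F_t(x_t),u-x_t\rangle\ge0$ and $N=\sum_{t\le T}N_t$. Then
$$\bar{\mathfrak R}_T(u)=\sum_t\langle\nabla F_t(x_t),x_t-u\rangle-N.$$
Convexity and $L$-smoothness on $\mathbb R^d$ imply $\|\nabla F_t(x_t)-\nabla F_t(u)\|^2\le2LN_t$. Split $g_t-g_{t-1}$ into two noise terms, two differences of this kind, and $\nabla F_t(u)-\nabla F_{t-1}(u)$. This gives
$$\sum_{t=2}^T\|g_t-g_{t-1}\|^2\le10\sum_{t\le T}\|\xi_t\|^2+5\sum_{t=2}^T\|\nabla F_t(u)-\nabla F_{t-1}(u)\|^2+20LN.$$
Apply Proposition 4.1 with $20L$ in place of $L$, followed by (10) and (8).

**(c)** Repeat (b) with $f_t$ in place of $F_t$. There are no noise terms, and only the pathwise inequality (4) is used.

**(d)** For fixed $T$ the iterates are bounded, since the level is at most $T$. Hence $\mathbb E\,\mathfrak R_T(u)=\mathbb E\,\bar{\mathfrak R}_T(u)\le\mathbb E\sum_t\langle g_t,x_t-u\rangle$. Apply (4) with $N=0$ and $V$ equal to the right side of (9). This $V$ is at most $36G^2T$, which bounds $K$ and $\Lambda$ deterministically. Finally, $\mathbb E\sqrt V\le\sqrt{6\,\mathbb EV_T}$ by Jensen's inequality. ∎

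## C Omitted Details of Section 4.3

All losses here have the form $f_t(x)=-sy_tx$ with $y_t\in[-1,1]$, where $s=G$ in part (c). Dividing both the regret and $\epsilon$ by $s$, we may assume $s=1$. We represent the learner's randomness by a seed drawn in advance, and we set $\operatorname{sgn}(0)=1$. Let $\mu_t$ be the mean of $y_t$ under $\mathcal D_t$, and put
$$M_t=\epsilon+\sum_{i\le t}\mu_ix_i=\epsilon-\bar{\mathfrak R}_t(0).$$

### C.1 Auxiliary Lemma

The following is a version of the familiar coin-betting fact that a bet cannot exceed the current wealth.

**Lemma C.1.** *For a safe learner and any nature as above, the event $\mathcal S=\{|x_t|\le M_{t-1}\text{ for all }t\le T\}$ has probability at least $1-\delta$. On $\mathcal S$, $M_t\ge0$ for all $t\le T$.*

*Proof.* Modify nature as follows. At the first $t$ with $|x_t|>M_{t-1}$, it plays $y_t=-\operatorname{sgn}(x_t)$ deterministically, and afterwards it plays zero losses. Whenever this happens, $M_T<0$. By safety, it happens with probability at most $\delta$. The last claim follows from $M_t\ge M_{t-1}-|x_t|$. ∎

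### C.2 Proof of Theorem 4.6

Set
$$\ell=\tfrac12\ln\frac m{16\delta},\qquad\mu=\sqrt{\frac{m\ell}{48T}},\qquad p=\tfrac12e^{-\ell}.$$
The hypotheses give $\ell\ge2.9$ and $\frac14\ln(m/\delta)\le\ell\le\frac12\ln(m/\delta)$. Hence
$$\mu\le\tfrac13,\qquad\mu^2T\ge24,\qquad\mu T\ge\tfrac1{14}\sqrt{Tm\ln(m/\delta)}.\tag{11}$$
Let $U_t=\epsilon+3\mu\sum_{i\le t}|x_i|$ and $\bar U=8^{2m-1}\epsilon$. Steps 1–4 prove that
$$\Pr(U_T\le\bar U)\ge9/16\quad\text{when the }y_t\in\{\pm1\}\text{ are i.i.d. with mean }\mu.\tag{12}$$

**Step 1: blocks.** Let $q_t=-\mu\operatorname{sgn}(x_t)$. We partition the rounds into consecutive blocks. In a block that starts at round $a+1$, set $\rho_a=1$ and
$$\rho_t=\prod_{i=a+1}^t\frac{1+q_iy_i}{1+\mu y_i}.$$
The block ends after the first round $t$ with $|\ln\rho_t|>\ell$ or $U_t>4U_a$. It is an *alarm block* if the first condition holds then, and a *growth block* otherwise. The last block may be cut off at $T$ without being of either type. Write $\rho^{(b)}$ for the final value of $\rho$ in block $b$. The blocks, their types and the values $\rho^{(b)}$ are functions of the seed and $y_{1:T}$.

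**Step 2: a nature that looks i.i.d.** At the start of block $b$, nature privately draws an independent bit $\theta_b$ with mean $p$. In round $t$ of this block, put $\pi_t=p\rho_{t-1}\le1/2$. Nature draws $y_t\in\{\pm1\}$ with mean
$$\mu_t=q_t\ \text{ if }\theta_b=1,\qquad\qquad\mu_t=\frac{\mu-\pi_tq_t}{1-\pi_t}\ \text{ if }\theta_b=0.$$
In both cases $|\mu_t|\le3\mu\le1$, and therefore $M_t\le U_t$. Direct substitution gives
$$\frac{1+\mu_ty_t}{1+\mu y_t}=\frac{\rho_t}{\rho_{t-1}}\ \text{ if }\theta_b=1,\qquad\qquad\frac{1+\mu_ty_t}{1+\mu y_t}=\frac{1-p\rho_t}{1-p\rho_{t-1}}\ \text{ if }\theta_b=0.$$
These ratios telescope within each block. Given the seed, the joint probability of $y_{1:T}$ and the bits of its blocks is thus
$$\prod_{t=1}^T\frac{1+\mu y_t}2\ \cdot\ \prod_b\big(p\rho^{(b)}\big)^{\theta_b}\big(1-p\rho^{(b)}\big)^{1-\theta_b}.$$
This has two consequences. The $y_t$ are exactly i.i.d. with mean $\mu$, independently of the seed. Also, given the seed and $y_{1:T}$, the bits are independent with means $p\rho^{(b)}$. Since $U_T$ depends only on the seed and $y_{1:T}$, it suffices to prove the bound in (12) against this nature.

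**Step 3: growth blocks are few.** Suppose a growth block covers rounds $a+1,\dots,t$ and has $\theta_b=1$. Then
$$M_t=M_a-\tfrac13(U_t-U_a)<M_a-U_a\le0,$$
so $\mathcal S$ fails. Every growth block has $p\rho^{(b)}\ge pe^{-\ell}=8\delta/m$. Let $N_g$ be the number of growth blocks. Conditional independence of the bits and Lemma C.1 give
$$\delta\ge\Pr(N_g\ge m)\big(1-(1-8\delta/m)^m\big)\ge\Pr(N_g\ge m)\,(1-e^{-8\delta})\ge4\delta\Pr(N_g\ge m).$$
Hence $\Pr(N_g\ge m)\le1/4$.

**Step 4: alarm blocks are few.** Let $\varphi(\rho)=\rho-1-\ln\rho\ge0$. At the end of an alarm block, $\varphi\ge\ell-1\ge\ell/2$. Given the seed and $y_{1:t-1}$, the ratio $\rho_t/\rho_{t-1}$ has mean 1. The expected increase of $\varphi$ in round $t$ is therefore $0$ if $q_t=\mu$. If $q_t=-\mu$, it is $\mu\ln\frac{1+\mu}{1-\mu}\le3\mu^2$.

Each block starts at $\varphi(1)=0$, so $\mathbb E\sum_b\varphi(\rho^{(b)})\le3\mu^2T$. The number $N_a$ of alarm blocks thus satisfies $\mathbb EN_a\le6\mu^2T/\ell=m/8$. Hence $\Pr(N_a\ge m)\le1/8$.

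With probability at least $1-\frac14-\frac18-\frac1{16}=\frac9{16}$, the event $\mathcal S$ holds and there are at most $2m-1$ blocks. On $\mathcal S$ we have $|x_t|\le U_{t-1}$, so $U_t\le2U_{t-1}$. Each block then multiplies $U$ by at most 8. This proves (12).

**Part (a).** Take the i.i.d. instance in (12). On the event there,
$$\bar{\mathfrak R}_T(u)=\mu Tu-\mu\sum_tx_t\ge\mu Tu-\bar U.$$
Now apply (11).

**Part (b).** Let nature privately draw the same i.i.d. signs and choose $\mathcal D_t$ to be the point mass at the resulting loss. The law of the observations is unchanged, so (12) still holds. Now $M_t=\epsilon+\sum_{i\le t}y_ix_i$.

Put $\tilde x_t=x_t$ if $|x_i|\le M_{i-1}$ and $U_i\le\bar U$ for all $i\le t$, and put $\tilde x_t=0$ otherwise. Then $\tilde x_t$ is determined by the seed and $y_{1:t-1}$. The variable $\tilde M=\epsilon+\sum_ty_t\tilde x_t$ is nonnegative, and
$$\mathbb E\tilde M=\epsilon+\mu\,\mathbb E\sum_t\tilde x_t\le\bar U.$$
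By Markov's inequality, $\Pr(\tilde M>8\bar U)\le1/8$. By Hoeffding's inequality and (11), $\Pr(\sum_ty_t<\mu T/2)\le e^{-\mu^2T/8}\le1/16$.

On $\mathcal S\cap\{U_T\le\bar U\}$ we have $\tilde M=M_T$. So with probability at least $\frac9{16}-\frac1{16}-\frac18-\frac1{16}>\frac14$, for all $u\ge0$,
$$\sum_ty_t(u-x_t)\ge\tfrac12\mu Tu-64^m\epsilon.$$
By averaging, this holds with probability at least $1/4$ over the seed for some fixed sequence $y_{1:T}$. Apply (11).

**Part (c).** Let $w=\lfloor\log_8(1/\delta)\rfloor\ge\frac15\ln(1/\delta)$, and note that $mw\le T$. The instance has $y_t=1$ for $t\le mw$ and $y_t=0$ afterwards. Let $x^\circ_t$ be the learner's plays on it, which are functions of the seed. Put $U^\circ_t=\epsilon+\sum_{i\le t}|x^\circ_i|$. For $b\le m$, let $J_b$ be the event $U^\circ_{bw}>3U^\circ_{(b-1)w}$.

Consider a different nature. It plays $y_t=1$ up to round $(b-1)w$, draws signs with mean $-\frac12\operatorname{sgn}(x_t)$ for the next $w$ rounds, and then plays zero losses. Given the seed, all $w$ signs equal 1 with probability at least $4^{-w}$. If that happens and $J_b$ holds, then
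$$M_T\le U^\circ_{(b-1)w}-\tfrac12\big(U^\circ_{bw}-U^\circ_{(b-1)w}\big)<0.$$
Safety therefore gives $\Pr(J_b)\le4^w\delta\le2^{-w}$. Hence $X=w\sum_b\mathbf 1\{J_b\}$ has mean at most $m/2$, and $\Pr(X\le2m)\ge3/4$.

Return to the original instance. On its event $\mathcal S$ we have $U^\circ_t\le2U^\circ_{t-1}$, so $U^\circ_{mw}\le3^m2^X\epsilon$. Thus, with probability at least $\frac34-\frac1{16}>\frac12$,
$$\bar{\mathfrak R}_T(u)\ge mwu-U^\circ_{mw}\ge\tfrac15um\ln(1/\delta)-12^m\epsilon.\qquad∎$$

### C.3 Proof of Corollary 4.7

For the lower bound, apply Theorem 4.6(a) with $s=\sqrt{V/T}\le G$. Its condition on $T$ holds because $T\ge V/G^2\ge m\ln(m/\delta)$. We have $64^m\epsilon\le u\sqrt V$ and $\sqrt{m\ln(m/\delta)}\ge56$. So with probability at least $1/4>\delta$, the pseudo-regret is at least $\frac1{56}u\sqrt{Vm\ln(m/\delta)}$.

For the upper bound, apply Theorem 4.2 with $L=0$. The hypotheses give $A\le2u\sqrt V$ and $\ln(1/\delta)\le V/G^2\le(u\sqrt V/\epsilon)^2$. Hence $K=O(m)$. Since $G^2m\ln(m/\delta)\le V$, the terms $\epsilon$ and $GuK\Lambda$ are both $O(u\sqrt{Vm\ln(m/\delta)})$. ∎
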